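# Adaptive Accelerated Gradient Descent with an Optimal Additive Cost of Confidence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study smooth convex minimization with light-tailed stochastic gradients and an Armijo-type line search on exact function values. Known bounds for confidence $1-\alpha$ multiply the leading term $s^2$, where $s=\sigma R/\varepsilon$, by at least $\ln(1/\alpha)$. We show that this factor can be removed. Our accelerated method knows nothing about the Lipschitz constant $L$ of the gradient. It makes $O(1+\sqrt{LR^2/\varepsilon})$ iterations and uses
$$O\Big(1+\sqrt{LR^2/\varepsilon}+s^2+s\sqrt{\ln(1+s^2)}\,\ln(1/\alpha)\Big)$$
stochastic gradients. The number of function values exceeds the iteration bound by a factor $O(\ln(1/\alpha))$ and does not depend on the dimension. A matching lower bound shows that the gradient complexity is optimal in all parameters.

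## 1 Introduction

Our subject is the problem
$$\min_{x\in\mathbb R^n} f(x),\tag{1}$$
where $f$ is convex, has $L$-Lipschitz gradient, and has a minimizer $x^*$ with $\|x^0-x^*\|\le R$. Norms are Euclidean for vectors and spectral for matrices. A method may request exact values $f(x)$ and stochastic gradients $\nabla f(x,\xi)$, with a fresh independent $\xi$ at every call. For a known $\sigma>0$ and all $x$,
$$\mathbb E\nabla f(x,\xi)=\nabla f(x),\qquad \mathbb E\exp\big(\|\nabla f(x,\xi)-\nabla f(x)\|^2/\sigma^2\big)\le e.\tag{2}$$
Given $\varepsilon>0$ and $\alpha\in(0,1/8]$, we want a point $\hat x$ with
$$\mathbb P\big(f(\hat x)-f(x^*)\le\varepsilon\big)\ge1-\alpha.\tag{3}$$
We count iterations $N$, stochastic gradients $T$ and function values $F$. Constants in $O(\cdot)$ are absolute, and we abbreviate
$$\ell=\ln\frac1\alpha,\qquad s=\frac{\sigma R}{\varepsilon},\qquad \varphi(s)=s\sqrt{\ln(1+s^2)},\qquad N_*=1+\sqrt{\frac{LR^2}{\varepsilon}}.$$
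Note that $\varphi(s)/s$ increases, while $\varphi(s)/s^2$ decreases and is at most $1$.

One way to handle an unknown $L$ is a line search on function values [1, 2, 3]. Our starting point is Theorem 3 of Dvinskikh et al. [1], which is set in the model above. Given an interval $[\underline L,\bar L]$ containing $L$, it states that (3) holds with
$$N=\Theta\Big(\sqrt{\bar LR^2/\varepsilon}\Big),\qquad T=\tilde O\big(s^2(\bar L/\underline L)^3\big),$$
where the hidden factor is $\ell+\log_2(\bar L/\underline L)\ln N$. The revised version of [3] gives a bound in expectation under finite variance. There $s^2$ is multiplied by a factor that grows with the number of rejected trials.

A second group of methods needs no exact values. With known parameters, accelerated methods reach $T=O(N_*+s^2\ell)$ [4, 5]. Adaptation to smoothness and noise is obtained in [6] on bounded domains, and in [7] on unbounded domains under additional assumptions on the sample functions. The method of [8] also adapts to the distance, at a polylogarithmic cost. In [9, 10] noisy function values serve to select among several runs. To our knowledge, no dimension-free high-probability bound in either group has a noise term below $s^2\ell$. Taking the best of $O(\ell)$ independent runs gives the same product.

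| Paper | Unknown $L$ | Exact values | Noise term of $T$ for (3) |
|---|---|---|---|
| Tuned methods [4, 5] | × | none | $s^2\ell$ |
| Kreisler et al. [8] | √ | none | $s^2\ell$, up to further logarithms |
| Dvinskikh et al. [1] | √ | two per trial | $s^2(\bar L/\underline L)^3(\ell+\log_2(\bar L/\underline L)\ln N)$ |
| **Theorem 1**, $m=1$ | √ | $O(N_*)$ | $s^2\ell$ |
| **Theorem 1**, $m=\lceil\ell\rceil$ | √ | $O(\ell N_*)$ | $s^2+\ell\varphi(s)$ |

We show that the oracle used by the line search can also pay for the confidence. For $\varepsilon\le LR^2/800$, the dimension-free gradient complexity of (1)–(3) is
$$T=\Theta\Big(\sqrt{LR^2/\varepsilon}+s^2+\ell\,\varphi(s)\Big).\tag{4}$$
Thus a failure probability as small as $\exp(-s/\sqrt{\ln(1+s^2)})$ costs only a constant factor in $T$. A method that uses gradients alone needs $\Omega(s^2\ell)$ of them, even if it knows all parameters.

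The idea is as follows. An average of $T$ Gaussian vectors with covariance $C$ deviates by about $\sqrt{\operatorname{tr}C/T}+\sqrt{\|C\|\ell/T}$, so the confidence enters only through the largest eigenvalue. After $m$ leading directions are removed, this eigenvalue is at most $\operatorname{tr}C/m$. Along the removed directions the derivatives can be found by finite differences. In our problem the covariance depends on the query point, and a batch may be too small to estimate it, so we track the directions online.

Several tools are borrowed:

- The rule that selects the directions, and its analysis in Lemma 1(ii), adapt the online PCA of Boutsidis et al. [11].
- The reflected line-search test appears in [3], and separate batches for the stepsize and the update are used in [7].
- The concentration bound follows the Gaussian variational method of [12]. Related martingale inequalities are in [13, 14].
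- Finite differences in a subspace suggested by inexact gradients appear in [15]. Treating a leading eigenspace exactly and sampling the rest is familiar from trace estimation [16].

Sect. 2 describes the gradient estimator, the accelerated method, and versions that need fewer inputs. Sect. 3 proves the lower bound. The concentration inequality is proved in the Appendix.

## 2 Stochastic convex optimization

Both line searches below use the test
$$f(y+d)+f(y-d)-2f(y)\le\Lambda\|d\|^2.\tag{5}$$
It holds for every $d$ if $\Lambda\ge L$, so noise cannot make it reject a valid constant. Its left side is the sum of the two nonnegative remainders $f(y\pm d)-f(y)\mp\langle\nabla f(y),d\rangle$. Hence (5) implies
$$f(y+d)\le f(y)+\langle\nabla f(y),d\rangle+\Lambda\|d\|^2,\qquad \Big|\frac{f(y+d)-f(y-d)}2-\langle\nabla f(y),d\rangle\Big|\le\frac\Lambda2\|d\|^2.\tag{6}$$

### 2.1 Corrected mini-batch

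The estimator has parameters $B,\eta>0$ and an integer $m\ge1$. Between calls it keeps a subspace $E$ (initially $\{0\}$), a matrix $\Sigma$ (initially $0$), and a number $H>0$.

**Algorithm 1.** $\mathrm{Grad}(y,a,w,\delta)$

**Require:** point $y$, weight $a>0$, direction $w$, tolerance $\delta>0$.

1. Set $r=\lceil a/\eta\rceil$ and $\theta=a/(r\eta)\in(0,1]$.
2. For $i=1,\dots,r$:
   - (a) Let $Q_i$ be the orthogonal projector onto $(E+\operatorname{span}\{w\})^\perp$.
   - (b) Draw two stochastic gradients $g_i,g_i'$ at $y$. Set $\rho=\theta Q_i(g_i-g_i')/(2\sigma)$ and $\Sigma:=\Sigma+\rho\rho^\top$.
   - (c) While $\dim E<m$ and $\|\Sigma\|>B/m$, take a leading unit eigenvector $v$ of $\Sigma$ and set $E:=E+\operatorname{span}\{v\}$, $\Sigma:=\Sigma-\|\Sigma\|vv^\top$.
3. For each $b$ in an orthonormal basis of $E+\operatorname{span}\{w\}$:
   - (a) Set $h=\delta/(H\sqrt{m+1})$. While (5) fails for $d=hb$ and $\Lambda=H$, double $H$ and halve $h$.
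   - (b) Set $p_b=(f(y+hb)-f(y-hb))/(2h)$.

**Output:** $p+\frac1r\sum_{i=1}^rQ_i(g_i-p)$, where $p=\sum_bp_b\,b$.

Its two basic properties are deterministic.

**Lemma 1.** (i) *The output equals $\nabla f(y)+\nu+\beta$, where*
$$\nu=\frac1r\sum_{i=1}^rQ_i\big(g_i-\nabla f(y)\big),\qquad\langle\nu,w\rangle=0,\qquad\|\beta\|\le\delta.$$
(ii) *If $\rho_1,\rho_2,\dots$ are all the vectors formed in step 2(b) since initialization, then*
$$\Big\|\sum_t\rho_t\rho_t^\top\Big\|\le\max\Big\{\frac Bm+\max_t\|\rho_t\|^2,\ \sum_t\|\rho_t\|^2-B\Big\}.$$

*Proof.* (i) The decomposition holds with $\beta=\frac1r\sum_i(I-Q_i)(p-\nabla f(y))$, and $Q_iw=0$. Let $P$ project onto the space used in step 3. This space has dimension at most $m+1$ and contains the range of every $I-Q_i$. By (6),
$$|p_b-\langle\nabla f(y),b\rangle|\le Hh/2\le\delta/\sqrt{m+1}.$$
Therefore $\|\beta\|\le\|p-P\nabla f(y)\|\le\delta$.

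(ii) Let $(\lambda_j,v_j)$ be the eigenpairs removed so far. By induction, $\Sigma\succeq0$ vanishes on $E$, the $v_j$ form an orthonormal basis of $E$, and
$$\sum_t\rho_t\rho_t^\top=\Sigma+\sum_j\lambda_jv_jv_j^\top.$$
Indeed, each new $\rho$ is orthogonal to $E$, and so is every eigenvector of $\Sigma$ with a positive eigenvalue. The norm of the sum is thus the largest of $\|\Sigma\|$ and the $\lambda_j$.

Whenever $\dim E<m$ after step 2(c), we have $\|\Sigma\|\le B/m$. Consequently $B/m<\lambda_j\le B/m+\max_t\|\rho_t\|^2$ for every $j$. If $\dim E=m$, then
$$\|\Sigma\|\le\operatorname{tr}\Sigma=\sum_t\|\rho_t\|^2-\sum_{j=1}^m\lambda_j\le\sum_t\|\rho_t\|^2-B.\qquad\square$$

### 2.2 Accelerated adaptive algorithm

For now the bound $R$ is an input. It is removed in Sect. 2.3. Put $c_0=34000$; we make no attempt to optimize constants.

**Algorithm 2.** Adaptive accelerated method with corrected mini-batches

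**Require:** $x^0$, $\varepsilon$, $\alpha$, $\sigma$, $R$, integer $m\ge1$.

1. Set $A_0=0$, $u^0=x^0$, and
$$\bar A=\frac{9R^2}\varepsilon,\qquad B=c_0^2\Big(s^2\Big(1+\frac\ell m\Big)+\ell\varphi(s)\Big),\qquad\eta=\frac{17\bar A}B,\qquad L_0=H=\frac1{2\bar A}.$$
2. For $k=1,2,\dots$:
   - (a) Set $w^k=u^{k-1}-x^0$, $\ \delta_k=\dfrac{R^2}{4\bar A(R+\|w^k\|)}$, and $L_k:=L_{k-1}/4$.
   - (b) Repeat the following trial. Set $L_k:=2L_k$, let $a_k>0$ solve $4L_ka_k^2=A_{k-1}+a_k$, and set
   $$A_k=A_{k-1}+a_k,\qquad y^k=\frac{A_{k-1}x^{k-1}+a_ku^{k-1}}{A_k},\qquad\tilde g^k=\mathrm{Grad}(y^k,a_k,w^k,\delta_k).$$
   Stop repeating when (5) holds for $y=y^k$, $d=-\tilde g^k/(2L_k)$, $\Lambda=L_k$.
   - (c) Make a new call $g^k=\mathrm{Grad}(y^k,a_k,w^k,\delta_k)$ and set
   $$x^k=y^k-\frac{\tilde g^k}{2L_k},\qquad u^k=u^{k-1}-a_kg^k.$$
   - (d) If $A_k\ge\bar A$, set $N=k$ and stop.

**Output:** $x^N$.

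**Theorem 1.** *For every integer $m\ge1$, the output of Algorithm 2 satisfies (3). On every realization,*
$$N=O(N_*),\qquad F=O(mN_*),\qquad T=O\Big(N_*+s^2\Big(1+\frac\ell m\Big)+\ell\varphi(s)\Big).$$

With $m=1$, the theorem removes the factors $(\bar L/\underline L)^3$ and $\log_2(\bar L/\underline L)\ln N$ from [1, Theorem 3] and replaces $\bar L$ by $L$. With $m=\lceil\ell\rceil$ it gives the upper bound in (4). Since $N_*$ grows only as $\varepsilon^{-1/2}$, even the total $T+F$ is then $O(s^2)$ for small enough $\varepsilon$.

The proof needs three lemmas. The first accounts for all trials, including the rejected ones.

**Lemma 2.** *Algorithm 2 makes $O(N_*)$ calls of* Grad *and doubles $H$ at most $O(N_*)$ times. Moreover, $A_N\le4\bar A$, and the weights $a$ of all calls sum to at most $17\bar A$.*

*Proof.* Let $L'=\max\{2L,L_0\}$. A constant is rejected only if it is below $L$, so always $L_k\le L'$ and $H\le L'$. Next,
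$$\sqrt{A_k}-\sqrt{A_{k-1}}\ge\frac{a_k}{2\sqrt{A_k}}=\frac1{4\sqrt{L_k}}.$$
Hence the method stops, and $N\le1+4\sqrt{L'\bar A}=O(N_*)$. An iteration with $i$ trials has $L_k=2^{i-2}L_{k-1}$, so there are $2N+\log_2(L_N/L_0)$ trials in all. Both $\log_2(L_N/L_0)$ and the number of doublings of $H$ are at most $\log_2(2L'\bar A)=O(N_*)$.

In the first iteration the trial weights are $\bar A,\bar A/2,\dots$, with sum at most $2\bar A$. For $k\ge2$, write the first trial weight as $qa_{k-1}$. Then $2L_{k-1}q^2a_{k-1}^2=A_{k-1}+qa_{k-1}$. Dividing by $A_{k-1}=4L_{k-1}a_{k-1}^2\ge a_{k-1}$ gives $q^2/2\le1+q$, so $q<3$.

The weight for a trial constant $\Lambda$ is
$$\frac1{8\Lambda}+\sqrt{\frac1{64\Lambda^2}+\frac{A_{k-1}}{4\Lambda}},$$
which shrinks by a factor of at least $\sqrt2$ when $\Lambda$ doubles. So the trial weights of iteration $k$ sum to at most $11a_{k-1}$. As $A_{N-1}<\bar A$, all trial weights sum to at most $13\bar A$. Also $a_N\le3\bar A$, so the calls in step 2(c) have total weight $A_N\le4\bar A$. $\square$

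For $m\in[1,\infty]$ define
$$\Psi(B,m)=\sqrt{B(1+\ell/m)}+\ell\sqrt{\ln(1+B/\ell)}.$$
For any $c\ge1$,
$$B\ge c^2\big(s^2(1+\ell/m)+\ell\varphi(s)\big)\quad\Longrightarrow\quad\Psi(B,m)\le\frac{2B}{cs}.\tag{7}$$
The first term of $\Psi$ is at most $B/(cs)$ by squaring. For the second, the function $\sqrt{\ln(1+z)}/z$ decreases, $B/\ell\ge c^2\varphi(s)$, and $\ln(1+c^2\varphi(s))\le c^2\ln(1+s^2)$. Hence
$$\frac\ell B\sqrt{\ln(1+B/\ell)}\le\frac{c\sqrt{\ln(1+s^2)}}{c^2\varphi(s)}=\frac1{cs}.$$

**Lemma 3.** *Let $(\mathcal F_t)$ be a filtration with a fixed finite horizon, and let $B>0$. Let $\theta_t\in[0,1]$ be $\mathcal F_{t-1}$-measurable with $\sum_t\theta_t\le B$. Let $\zeta_t,\zeta_t'$ be $\mathcal F_t$-measurable vectors in a Euclidean space which, given $\mathcal F_{t-1}$, are independent, identically distributed and centered. Suppose that for some adapted $\omega_t\ge0$, almost surely,*
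$$\mathbb E[e^{\omega_t^2}\mid\mathcal F_{t-1}]\le e,\qquad\max\{\|\zeta_t\|,\|\zeta_t-\zeta_t'\|\}\le\theta_t\omega_t,$$
$$\Big\|\sum_t(\zeta_t-\zeta_t')(\zeta_t-\zeta_t')^\top\Big\|\le\frac Bm+\max_t\theta_t\omega_t^2+\Big(\sum_t\theta_t\omega_t^2-B\Big)_+.\tag{8}$$
*Then $\|\sum_t\zeta_t\|\le55\,\Psi(B,m)$ with probability at least $1-\alpha/2$.*

The proof is in the Appendix. We apply the lemma to the errors $\nu$ of Lemma 1(i). Denote those of $g^k$ and of the accepted $\tilde g^k$ by $\nu_k$ and $\tilde\nu_k$.

**Lemma 4.** *With probability at least $1-\alpha$,*
$$\Big\|\sum_{k=1}^Na_k\nu_k\Big\|\le R,\qquad\sum_{k=1}^Na_k^2\big(\|\nu_k\|^2+\|\tilde\nu_k\|^2\big)\le R^2.$$

*Proof.* Number all sampled pairs $(g_t,g_t')$ in chronological order, and let $\mathcal F_t$ be generated by the first $t$ pairs. Function values are deterministic. Hence the following are $\mathcal F_{t-1}$-measurable: the query point $y_t$, the projector $Q_t$, the weight $\theta_t$, the index of the current call, and whether that call belongs to step 2(b) or 2(c). Put
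$$\zeta_t=\frac{\theta_tQ_t(g_t-\nabla f(y_t))}{2\sigma},\qquad\omega_t^2=\frac{\|g_t-\nabla f(y_t)\|^2+\|g_t'-\nabla f(y_t)\|^2}{2\sigma^2},$$
and define $\zeta_t'$ from $g_t'$ in the same way.

By Lemma 2, the numbers of calls and of pairs have deterministic bounds, so we may pad the sequences with zeros to a fixed horizon. A call of weight $a$ contributes $a/\eta$ to $\sum_t\theta_t$, so $\sum_t\theta_t\le17\bar A/\eta=B$. The conditions on $\omega_t$ follow from (2), convexity of the exponential, and the triangle inequality. Since $\zeta_t-\zeta_t'=\rho_t$ and $\|\rho_t\|^2\le\theta_t\omega_t^2$, Lemma 1(ii) gives (8).

We apply Lemma 3 twice, with the same $\theta_t$ and $\omega_t$.

- First, replace $\zeta_t,\zeta_t'$ by zero in all calls of step 2(b). The matrix in (8) can only decrease.
- Second, let $J$ be a deterministic bound on the number of calls, and place the vectors of the $j$-th call in the $j$-th block of $(\mathbb R^n)^J$. The matrix in (8) becomes block diagonal, and each block is dominated by the original matrix.

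In each call, $a\nu=2\eta\sigma\sum\zeta_t$, where the sum runs over that call. So with probability at least $1-\alpha$, both $\|\sum_ka_k\nu_k\|$ and $(\sum_{\text{calls}}a^2\|\nu\|^2)^{1/2}$ are at most $110\eta\sigma\Psi(B,m)$. By (7),
$$110\eta\sigma\Psi(B,m)\le\frac{220\cdot17\bar A\sigma}{c_0s}=\frac{33660}{c_0}R\le R.\qquad\square$$

*Proof of Theorem 1.* A call of weight $a$ uses at most $2(a/\eta+1)$ gradients. It uses $O(m)$ values, plus two for each doubling of $H$. Each trial needs $O(1)$ further values. Lemma 2 therefore gives $N=O(N_*)$, $F=O(mN_*)$ and $T\le2B+O(N_*)$.

Write $\nabla_k=\nabla f(y^k)$, $e_k=g^k-\nabla_k$ and $\tilde e_k=\tilde g^k-\nabla_k$. By (6),
$$f(x^k)\le f(y^k)-\frac{\langle\nabla_k,\tilde g^k\rangle}{2L_k}+\frac{\|\tilde g^k\|^2}{4L_k}=f(y^k)-\frac{\|\nabla_k\|^2-\|\tilde e_k\|^2}{4L_k}.$$
Convexity and the definition of $y^k$ give
$$A_kf(y^k)\le A_{k-1}f(x^{k-1})+a_kf(x^*)+a_k\langle\nabla_k,u^{k-1}-x^*\rangle.$$
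The update of $u^k$ gives
$$\tfrac12\|u^k-x^*\|^2\le\tfrac12\|u^{k-1}-x^*\|^2-a_k\langle g^k,u^{k-1}-x^*\rangle+a_k^2\big(\|\nabla_k\|^2+\|e_k\|^2\big).$$
Multiply the first inequality by $A_k=4L_ka_k^2$, add the other two, and sum over $k$:
$$A_N\big(f(x^N)-f(x^*)\big)\le\frac{R^2}2+\sum_{k=1}^Na_k\langle e_k,x^*-u^{k-1}\rangle+\sum_{k=1}^Na_k^2\big(\|e_k\|^2+\|\tilde e_k\|^2\big).\tag{9}$$

Consider the event of Lemma 4. Since $\nu_k$ is orthogonal to $w^k=u^{k-1}-x^0$, the first sum in (9) is at most
$$\Big\langle\sum_ka_k\nu_k,\ x^*-x^0\Big\rangle+\sum_ka_k\delta_k(R+\|w^k\|)\le R^2+\frac{A_NR^2}{4\bar A}\le2R^2.$$
Since $\sum_ka_k\delta_k\le A_NR/(4\bar A)\le R$, the second sum is at most $2R^2+4\sum_ka_k^2\delta_k^2\le6R^2$. Hence $f(x^N)-f(x^*)\le9R^2/\bar A=\varepsilon$. $\square$

### 2.3 Adaptation to the distance and the noise level

Choose any $R_0>0$. Run Algorithm 2 from scratch with radii $R_j=2^jR_0$, $j=0,1,\dots$, and keep the output with the smallest value of $f$.

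**Theorem 2.** *Let $R=\max\{R_0,\|x^0-x^*\|\}$ and $j_*=\lceil\log_2(R/R_0)\rceil$. With probability at least $1-\alpha$, the kept point is an $\varepsilon$-solution at all times after run $j_*$. The total cost up to the end of that run obeys the bounds of Theorem 1 with $N_*$ replaced by $N_*+\log_2(R/R_0)$.*

*Proof.* We have $R\le R_{j_*}<2R$, so Theorem 1 applies to run $j_*$. Later runs cannot increase the kept value. The cost bounds hold for every run, because their proof does not use $\|x^0-x^*\|\le R_j$.

Doubling the radius doubles $\sqrt{LR_j^2/\varepsilon}$. By the monotonicity properties of $\varphi$, it multiplies $B$ by a factor between $2$ and $4$. So these terms sum to a constant times their values at $R$. The term $1$ in $N_*$ contributes $j_*+1$. $\square$

If $\bar L\ge L$ is available, as in [1], take $R_0=\sqrt{\varepsilon/\bar L}$. Then either $x^0$ is already an $\varepsilon$-solution, or $R=\|x^0-x^*\|$ and $\bar L$ enters only through the additive term $\frac12\log_2(\bar LR^2/\varepsilon)$.

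If exact minimization over subspaces is allowed, no parameters are needed at all. Let $S_0=\{0\}$. At step $k$, draw two stochastic gradients $g_k,g_k'$ at $x^{k-1}$ and set
$$S_k=S_{k-1}+\operatorname{span}\{g_k,g_k'\},\qquad x^k=\arg\min_{x\in x^0+S_k}f(x),\tag{10}$$
choosing the minimizer closest to $x^0$. This scheme is idealized, and we do not bound its number of function values. The deterministic part of its analysis follows Nemirovski [17].

**Theorem 3.** *Suppose $f$ has bounded level sets. For every $N\ge1$ and $\alpha\in(0,1/8]$, scheme (10) satisfies, with probability at least $1-\alpha$,*
$$f(x^N)-f(x^*)\le\frac{16LR^2}{N^2}+1320\,\sigma R\Big(\frac1{\sqrt N}+\frac\ell N\sqrt{\ln\Big(1+\frac N\ell\Big)}\Big).$$
*In particular, it attains (3) with $O(N_*+s^2+\ell\varphi(s))$ gradients.*

*Proof.* Let $Q_k$ project onto $S_{k-1}^\perp$, and put $\nabla_k=\nabla f(x^{k-1})$ and $e_k=Q_k(g_k-\nabla_k)$. Optimality gives $\nabla_k\perp S_{k-1}$, so $\hat g_k:=Q_kg_k=\nabla_k+e_k$. Both $\hat g_k$ and $Q_k(g_k-g_k')$ lie in $S_k\cap S_{k-1}^\perp$, and these spaces are mutually orthogonal.

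Define $\zeta_k,\zeta_k',\omega_k$ as in Lemma 4, with $\theta_k=k/N$. By orthogonality, (8) holds with $B=N$ and $m=\infty$. Apply Lemma 3 to these vectors, and again with each step placed in its own block. With probability at least $1-\alpha$, both $\|\sum_kke_k\|$ and $(\sum_kk^2\|e_k\|^2)^{1/2}$ are at most $W=110N\sigma\Psi(N,\infty)$.

Let $\Delta_k=f(x^k)-f(x^*)$ and $D=\sum_{k=1}^Nk\Delta_{k-1}$. Comparing $x^k$ with $x^{k-1}-\hat g_k/L$ gives $\|\nabla_k\|^2\le2L(\Delta_{k-1}-\Delta_k)+\|e_k\|^2$. Orthogonality and summation by parts then yield
$$\Big\|\sum_kk\hat g_k\Big\|^2\le\sum_kk^2\big(4L(\Delta_{k-1}-\Delta_k)+4\|e_k\|^2\big)\le8LD+4W^2.$$
By convexity and $\nabla_k\perp x^{k-1}-x^0$, we have $\Delta_{k-1}\le\langle\hat g_k-e_k,x^0-x^*\rangle$. Hence
$$D\le R\sqrt{8LD}+3RW\le D/2+4LR^2+3RW.$$
As $\Delta_k$ is nonincreasing, $\Delta_N\le2D/N^2\le(16LR^2+12RW)/N^2$. The last claim follows from (7). $\square$

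### 2.4 Implementation of the algorithms

All gradients in one call of Algorithm 1 are taken at the same point, so they can be computed in parallel. We count oracle calls only. The method also has to store $\Sigma$ and find its leading eigenvectors. The constant $c_0$ is large, and we make no claim about practical performance.

Exact values cannot be replaced by values of sample functions. In Step 1 of the proof below, one stochastic gradient determines the whole sample function $f(x)+\langle\xi,x\rangle$. A method that sees only sample functions is therefore subject to the bound for $F=0$, and needs $\Omega(s^2\ell)$ samples.

## 3 Lower complexity bounds

We consider randomized methods that know $L,R,\sigma,\varepsilon,\alpha$, work in every dimension, and always stop after at most $T$ gradient calls and $F$ value calls. The budgets are finite and do not depend on the dimension.

**Theorem 4.** *Let $\varepsilon\le LR^2/800$ and $\alpha\le1/8$. If such a method satisfies (3) on every problem (1)–(2), then, for an absolute constant $c>0$,*
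$$T\ge c\Big(\sqrt{\frac{LR^2}\varepsilon}+s^2\Big(1+\frac\ell{F+1}\Big)+\ell\varphi(s)\Big).$$

Together with Theorem 1, this proves (4). It also shows that $T=O(s^2)$ requires $F+1=\Omega(\ell)$. We do not know whether the factor $N_*$ in our bound $F=O(\ell N_*)$ is necessary.

In the hard instances, function values reveal only linear forms of Gaussian vectors. We use the following standard fact.

**Lemma 5.** *Let $X\sim\mathcal N(\bar X,vI_n)$, and let $\hat x$ be computed from $F<n$ adaptively chosen forms $\langle X,x_i\rangle$. Then $\mathbb P(\|\hat x-X\|^2>t)\ge\mathbb P(v\chi^2_{n-F}>t)$ for all $t$.*

*Proof.* By induction on the queries, the conditional law of $X$ given the answers is Gaussian with covariance $v\Pi$, where $\Pi$ projects onto the orthogonal complement of the queries. Its rank is at least $n-F$. So, conditionally, $\|\Pi(\hat x-X)\|^2/v$ is a noncentral chi-square variable with at least $n-F$ degrees of freedom. Such a variable stochastically dominates $\chi^2_{n-F}$. $\square$

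*Proof of Theorem 4.* We take $x^0=0$ and bound $T$ by each term separately. Lemma 5 is always applied conditionally on the internal randomness of the method. Steps 1 and 2 use
$$f(x)=\frac\mu2\|x\|^2-\mu\langle x^*,x\rangle,\qquad\mu=\frac{800\varepsilon}{R^2}\le L,\qquad\bar s=\frac\sigma{\mu R}=\frac s{800}.$$
A value call reveals one linear form of $x^*$. A point $\hat x$ is an $\varepsilon$-solution exactly when $\|\hat x-x^*\|^2\le R^2/400$.

**Step 1: Gaussian noise.** Let $n=2(F+1)$ and $x^*\sim\mathcal N\big(0,\frac{R^2}{8(n+\ell)}I\big)$. Since $\mathbb Ee^{\chi_n^2/4}=2^{n/2}$,
$$\mathbb P(\|x^*\|>R)\le2^{n/2}e^{-2(n+\ell)}\le\alpha.$$
So the method fails with probability at most $2\alpha$.

Let the gradient noise be $\xi\sim\mathcal N(0,\frac{\sigma^2}{4n}I)$. It satisfies (2), because $(1-\frac1{2n})^{-n/2}\le e$. Wherever it is made, a gradient call is equivalent to observing $x^*-\xi/\mu$. Give the method all $T$ such observations in advance. The posterior of $x^*$ is then Gaussian with covariance $vI$, where
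$$R^2/v=8(n+\ell)+4nT/\bar s^2.$$
By Lemma 5, $\mathbb P\big(\chi^2_{n/2}>R^2/(400v)\big)\le2\alpha$.

The Paley–Zygmund inequality gives $\mathbb P(\chi^2_{n/2}>n/20)\ge0.81/3>2\alpha$. For a standard normal $Z$ and $z\ge0$, the inequality $(z+t)^2/2\le z^2+t^2$ gives $\mathbb P(|Z|>z)\ge e^{-z^2}/\sqrt2$. Hence also $\mathbb P(\chi^2_{n/2}>\ell/4)\ge\alpha^{1/4}/\sqrt2>2\alpha$. It follows that
$$\frac{R^2}{400v}\ge\max\Big\{\frac n{20},\frac\ell4\Big\}\ge\frac{n+\ell}{24}.$$
Thus $R^2/v\ge16(n+\ell)$ and $T\ge2\bar s^2(1+\ell/n)$. In particular, $T\ge1$.

**Step 2: rare observations.** Let the oracle return $\mu x-\mu x^*/p$ with probability $p$, and $\mu x$ otherwise. It is unbiased. If $\|x^*\|\le R$, its exponential moment in (2) is at most
$$(1-p)e^{1/\bar s^2}+p\exp\Big(\frac{(1-p)^2}{p^2\bar s^2}\Big).\tag{11}$$

- If $\bar s\ge2$, take $p=1/(\bar s\sqrt{\ln\bar s})\le0.61$. Then (11) is at most $e^{1/4}+1/\sqrt{\ln2}<e$. Also $-\ln(1-p)\le2p\le4/\varphi(\bar s)$.
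- If $\bar s<2$, take $1-p=\frac12e^{-1/\bar s^2}$. Then $(1-p)/p\le e^{-1/\bar s^2}$, so (11) is at most $\frac12+e^{1/(2e)}<e$. Also $-\ln(1-p)\le4/\bar s^2\le4/\varphi(\bar s)$.

Let $x^*\sim\mathcal N(0,\frac{R^2}{2n}I)$. With probability $(1-p)^T$, independently of $x^*$, the first $T$ coin tosses of the oracle all select $\mu x$. On this event the method learns at most $F$ linear forms of $x^*$. By Lemma 5 and the law of large numbers, the conditional probability that $\|x^*\|\le R$ and the method fails tends to $1$ as $n\to\infty$. Hence $(1-p)^T\le\alpha$, which gives
$$T\ge\frac{\ell\varphi(\bar s)}4\ge\frac{\ell\varphi(s)}{4\cdot800^2}.$$

**Step 3: exact gradients.** We use a smoothed maximum of random linear functions, in the spirit of [18, 19], and check that value calls do not help. Let $k=T+1$ and $\delta=1/(4k^{3/2})$. Draw $v_1,\dots,v_k$ independently from $\mathcal N(0,I/n)$, and put
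$$z_0(x)=3\sqrt{1+\|x\|^2}-8,\qquad z_j(x)=\langle v_j,x\rangle-j\delta,\qquad f(x)=\max_p\Big\{\sum_{j=0}^kp_jz_j(x)-\frac\delta8\|p\|^2\Big\},$$
where $p$ ranges over the probability simplex. We rescale $f$ at the end.

The function $f$ is convex and lies between $\max_jz_j-\delta/8$ and $\max_jz_j$. The maximizer $p(x)$ is the projection of $4z(x)/\delta$ onto the simplex, and $\nabla f=\sum_jp_j\nabla z_j$. By the optimality conditions, $p_j=0$ whenever $z_j<\max_iz_i-\delta/4$.

As $n\to\infty$, the Gram matrix of the $v_j$ tends to the identity in probability. So the following hold with probability tending to $1$.

- The matrix with rows $v_j$ has norm at most $2$. Since $z_0$ is $3$-Lipschitz and $3$-smooth, $\nabla f$ is Lipschitz with constant $13\cdot4/\delta+3\le211k^{3/2}$.
- For $\|x\|\ge10$, we have $z_0(x)\ge2\|x\|+2\ge z_j(x)+2$ for all $j\ge1$. At such points $p_0=1$ and $f(x)>0>f(0)$. Hence $f$ has a minimizer of norm at most $10$.
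- At $\bar x=-k^{-1/2}\sum_jv_j$ all $z_j$ are at most $-k^{-1/2}$, so $\min f\le-k^{-1/2}$.

Consider an auxiliary run in which value calls are answered correctly, while the $i$-th gradient call is answered by $\sum_{j\le i}p_j(x)\nabla z_j(x)$. Regard the output as the $k$-th gradient query.

Until the $j$-th gradient query has been posed, this run depends on $v_j$ only through its inner products with earlier queries. Condition on the other vectors and on the randomness of the method, and orthonormalize the queries in order. The successive coordinates of $v_j$ are then independent $\mathcal N(0,1/n)$ variables, and there are at most $F+k$ of them. So with probability tending to $1$, for every $j$, we have $|\langle v_j,x\rangle|\le\delta/4$ at all queries with $\|x\|\le10$, up to and including the $j$-th gradient query.

On these events, at the $i$-th gradient query either $\|x\|>10$, or $z_j\le z_i-\delta/2$ for all $j>i$. In both cases $p_j=0$ for $j>i$. The auxiliary answers are therefore the true gradients, and the auxiliary run coincides with the real one. Its output satisfies
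$$f(\hat x)\ge-k\delta-\frac{3\delta}8\ge-\frac1{2\sqrt k},\qquad\text{so}\qquad f(\hat x)-\min f\ge\frac1{2\sqrt k}.$$

Apply this argument to $\frac{LR^2}{21100k^{3/2}}f(10x/R)$, which is $L$-smooth and has a minimizer of norm at most $R$. The error is at least $LR^2/(42200k^2)$ with probability tending to $1$. Hence $2T\ge k\ge\sqrt{LR^2/\varepsilon}/206$. $\square$

The oracle in Step 3 is noiseless, so repeated calls at one point give nothing new. That step therefore also bounds the number of distinct points at which gradients are sampled, and Algorithm 2 is optimal in this respect as well.

The light-tail condition in (2) cannot be weakened to a variance bound. With $p=1/(1+\bar s^2)$, the oracle of Step 2 has variance at most $\sigma^2$, and the same argument gives $T\ge\bar s^2\ell$ for every $F$.

## A Appendix

### A.1 Concentration inequality

Lemma 3 rests on a scalar estimate. Put $\kappa(x)=(|x|-1/8)_+$.

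**Lemma 6.** *If $X,X'$ are independent, identically distributed, centered real random variables, then*
$$\mathbb E\exp\big(X-(X-X')^2-\kappa(X)-\mathbb E\kappa(X)\big)\le1.$$

*Proof.* Let $\psi$ be the projection onto $[-1/8,1/8]$. Put
$$Y=\psi(X)-\mathbb E\psi(X),\qquad D=\psi(X)-\psi(X'),\qquad Z=Y-D^2.$$
We have $X\le\psi(X)+\kappa(X)$, $\ \mathbb E\psi(X)=\mathbb E(\psi(X)-X)\le\mathbb E\kappa(X)$, and $|D|\le|X-X'|$. So the exponent in the statement is at most $Z$.

Since $\mathbb ED^2=2\mathbb EY^2$ and $|D|\le1/4$,
$$\mathbb EZ=-2\mathbb EY^2,\qquad\mathbb EZ^2\le(1+\sqrt2/4)^2\,\mathbb EY^2\le2\mathbb EY^2.$$
As $Z\le1$, we conclude that $\mathbb Ee^Z\le1+\mathbb EZ+\mathbb EZ^2\le1$. $\square$

*Proof of Lemma 3.* Write $M=\sum_t\zeta_t$, $\rho_t=\zeta_t-\zeta_t'$ and $V=\sum_t\rho_t\rho_t^\top$. Let $\mathbb E_{t-1}$ denote expectation given $\mathcal F_{t-1}$. We use three events, (12), (13) and (15). Each fails with probability at most $e^{-2\ell}=\alpha^2$, and $3\alpha^2\le\alpha/2$.

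Jensen's inequality gives $\mathbb E_{t-1}\omega_t^2\le1$ and $\mathbb E_{t-1}e^{\theta_t(\omega_t^2-1)}\le1$. By iterated conditioning and Markov's inequality, with probability at least $1-\alpha^2$,
$$\sum_t\theta_t\omega_t^2\le B+2\ell.\tag{12}$$
If $B\le\ell$, the Cauchy–Schwarz inequality and (12) already give
$$\|M\|\le\sum_t\theta_t\omega_t\le\sqrt{3B\ell}\le3\ell\sqrt{\ln(1+B/\ell)}.$$

From now on let $B>\ell$, and put
$$K=\sqrt{\ln(eB/\ell)}+\sqrt{B/(m\ell)}\ge1,\qquad\tau_t=(\omega_t^2-K^2)_+.$$
Then $\mathbb E_{t-1}e^{\tau_t}\le1+e^{1-K^2}\le e^{\ell/B}$. As before, $\mathbb E_{t-1}\tau_t\le\ell/B$, and with probability at least $1-\alpha^2$,
$$\sum_t\theta_t\tau_t\le3\ell.\tag{13}$$
Since $\theta_t\omega_t^2\le K^2+\theta_t\tau_t$, relations (8), (12) and (13) imply
$$\operatorname{tr}V\le3B,\qquad\|V\|\le B/m+K^2+5\ell\le7K^2\ell.\tag{14}$$

Let $P_t$ be the conditional law of $\zeta_t$ given $\mathcal F_{t-1}$, and define
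$$G(v)=\sum_t\Big(\langle v,\zeta_t\rangle-\langle v,\rho_t\rangle^2-\kappa(\langle v,\zeta_t\rangle)-\int\kappa(\langle v,\zeta\rangle)\,P_t(d\zeta)\Big).$$
Lemma 6, applied conditionally at each step, gives $\mathbb Ee^{G(v)}\le1$ for every fixed $v$. Set $\lambda=1/(16K)$, $\gamma^2=\lambda/\sqrt B$ and $\pi=\mathcal N(0,\gamma^2I)$. By Fubini's theorem and Markov's inequality, with probability at least $1-\alpha^2$,
$$\ln\int e^G\,d\pi\le2\ell.\tag{15}$$

Fix an outcome on which (12), (13) and (15) hold. Choose $\bar v$ with $\|\bar v\|=\lambda$ and $\langle\bar v,M\rangle=\lambda\|M\|$, and let $\pi'=\mathcal N(\bar v,\gamma^2I)$. The variational inequality $\int G\,d\pi'\le\ln\int e^G\,d\pi+\mathrm{KL}(\pi'\|\pi)$ gives
$$\int G\,d\pi'\le2\ell+\frac{\lambda^2}{2\gamma^2}=2\ell+\frac{\lambda\sqrt B}2.\tag{16}$$

We now bound the left side from below. The first two terms of $G$ integrate to at least $\lambda\|M\|-\lambda^2\|V\|-\gamma^2\operatorname{tr}V$. For the other two, the inequality $(|b|-1/16)_+\le4b^2$ gives $\kappa(a+b)\le(|a|-1/16)_++4b^2$. So for every vector $\zeta$,
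$$\int\kappa(\langle v,\zeta\rangle)\,\pi'(dv)\le h(\zeta):=\lambda(\|\zeta\|-K)_++4\gamma^2\|\zeta\|^2.$$
The function $h$ does not depend on $\bar v$. Since $\theta_t\le1\le K$, we have $h(\zeta_t)\le\lambda\theta_t\tau_t+4\gamma^2\theta_t\omega_t^2$. Therefore the terms containing $\kappa$ subtract at most
$$\sum_t\big(h(\zeta_t)+\mathbb E_{t-1}h(\zeta_t)\big)\le\lambda(3\ell+\ell)+4\gamma^2(3B+B).$$

Substitute these bounds and (14) into (16), and divide by $\lambda$:
$$\|M\|\le32K\ell+\tfrac12\sqrt B+\tfrac7{16}K\ell+3\sqrt B+4\ell+16\sqrt B\le20\sqrt B+37K\ell.$$
Finally, $\ln(eB/\ell)\le2\ln(1+B/\ell)$, so
$$\|M\|\le20\sqrt B+37\sqrt{B\ell/m}+53\,\ell\sqrt{\ln(1+B/\ell)}\le55\,\Psi(B,m).\qquad\square$$
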